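\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\wid}{wid}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Sharp Threshold for Spurious Local Minimizers\\ in $\ell_1/\ell_p^q$ Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Gaussian measurements make a $k$-sparse signal in $\R^n$ the only local minimizer of the constrained $\ell_1/\ell_p^q$ model. For $1<p<2$, $0<q<1$ and $1\ll k\ll n$, we prove that there is a sharp threshold at
\[
m_*=\left(\frac{(p-1)^{p-1}q^p}{p^p(1-q)}\right)^{\frac{2}{2-p}}k\,\Bigl(2\ln\frac nk\Bigr)^{\frac{p}{2-p}}.
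\]
Below it, signals with equal nonzero magnitudes have local minimizers that are negatively correlated with them. If $p\ge2$ or $q=1$, no power of the logarithm suffices. Removing all spurious stationary points takes many more measurements, of order $k^{2/p-1}n^{2-2/p}$ when $k\le n^{1-\varepsilon}$. Finally, we give a majorization--minimization (MM) algorithm that, above $m_*$, reaches the signal exactly from every feasible starting point.
\end{abstract}

\section{Introduction}

In compressed sensing, a vector $x^*\in\R^n$ with at most $k$ nonzero entries must be reconstructed from $b=Ax^*$, where $A\in\R^{m\times n}$ and $m<n$. For Gaussian $A$, minimizing $\|x\|_1$ subject to $Ax=b$ succeeds once $m$ is a sufficiently large multiple of $k\ln(n/k)$ \cite{CT,CDD}. That problem is convex, so a guarantee for its global minimizer covers all of its stationary points.

Nonconvex regularizers often perform better in experiments. Two families combine the $\ell_1$ norm with an $\ell_p$ norm, $p>1$:
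\begin{enumerate}
\item[(a)] Subtractive models, with objective $\|x\|_1-\alpha\|x\|_p$ \cite{HCGN}.
\item[(b)] Ratio models, with the scale-invariant objective $\|x\|_1/\|x\|_p$ \cite{RWDL,XSG}.
\end{enumerate}
Zhao, Hu and Wang \cite{ZHW} linked the two through the model
\begin{equation}\label{prob}
\operatorname{minimize}\quad F(x):=\frac{\|x\|_1}{\|x\|_p^q}\qquad
\operatorname{subject\ to}\quad x\in\Omega:=\{x:Ax=Ax^*\},
\end{equation}
where $0<q\le1$. They showed that $x$ is stationary for \eqref{prob} exactly when it is stationary for the subtractive model with $\alpha=q\|x\|_1/\|x\|_p$. They also gave a restricted isometry guarantee for global minimizers, and an MM algorithm whose analysis yields stationary points. These results leave open whether a point found by descent is $x^*$.

Earlier guarantees for ratio models show that $x^*$ is a local minimizer \cite{RWDL,XNTW,YH} or the global one \cite{XNTW,XSG,YH}. They do not exclude other local minimizers. Tao and Zhang \cite{TZ} proved that every local minimizer of $\ell_1/\ell_2$ uses linearly independent columns of $A$. Results that control all stationary points in a region are known for separable weakly convex penalties \cite{CG,LW}, a class that does not contain $F$.

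We call a local minimizer or stationary point of \eqref{prob} \emph{spurious} if it differs from $x^*$. Our question is whether the extra exponent $q$ can remove spurious points, and at what cost in measurements. The answer depends on the constant
\begin{equation}\label{Gamma}
\Gamma=\Gamma(p,q):=\frac{(p-1)^{p-1}q^p}{p^p(1-q)},\qquad 0<q<1.
\end{equation}
We make four contributions.
\begin{enumerate}
\item Sharp Threshold. For $p<2$ and $q<1$, spurious local minimizers disappear at
$m_*=\Gamma^{2/(2-p)}k(2\ln(n/k))^{p/(2-p)}$. The upper and lower bounds match, including the constant, throughout the range $1\ll k\ll n$.
\item Role of the Parameters. The conditions $p<2$ and $q<1$ are both needed for a bound of the form $k\operatorname{polylog}(n/k)$. In particular, no ratio model $\ell_1/\ell_p$ has such a bound.
\item Stationary Points. Spurious stationary points persist up to the larger scale $k^{2/p-1}n^{2-2/p}$, and vanish beyond it.
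\item Finite Recovery by MM. Above $m_*$, an MM algorithm reaches $x^*$ from any feasible $x^0$ in $O(1+\ln(F(x^0)/F(x^*)))$ iterations.
\end{enumerate}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:landscape} gives a deterministic criterion that excludes spurious points, and Section~\ref{sec:threshold} proves the thresholds. Sections~\ref{sec:alg} and~\ref{sec:conv} present and analyze the algorithm. Section~\ref{sec:concl} closes the paper.

\section{Notation and preliminaries}\label{sec:prelim}

We write $a_j$ for the columns of $A$, and $x_T$, $A_T$ for restrictions to an index set $T$. The indicator vector of $T$ is $\mathbf 1_T$, and $P_H$ is the orthogonal projection onto a subspace $H$. We put $p'=p/(p-1)$ and $\sign(0)=0$. The signal $x^*$ is nonzero and supported in a set $S$ with $|S|=k$.

\subsection{Nonsmooth Analysis}

For $x\ne0$, let $f(x)=\ln F(x)$ and $g(x)=\nabla\ln\|x\|_p$, so that $g(x)_j=\sign(x_j)|x_j|^{p-1}/\|x\|_p^p$. Then
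\begin{equation}\label{holder}
\langle g(x),x\rangle=1,\qquad |\langle g(x),y\rangle|\le\|y\|_p/\|x\|_p .
\end{equation}
A point $x\in\Omega$ is \emph{stationary} if
\begin{equation}\label{stat}
\sigma-q\|x\|_1\,g(x)\in\range(A^\top)\quad\text{for some }\sigma\in\partial\|x\|_1 .
\end{equation}
This is the notion used in \cite{ZHW}, and every local minimizer satisfies it. With $\nu=\min\{p,2\}$, we also have
\begin{equation}\label{smooth}
\ln\|x+y\|_p-\ln\|x\|_p\le\langle g(x),y\rangle+C_p\bigl(\|y\|_p/\|x\|_p\bigr)^{\nu}
\qquad\text{if }\|y\|_p\le\|x\|_p .
\end{equation}
Indeed, the first-order Taylor remainder of $|x_j+y_j|^p$ is $O(|y_j|^p)$ for $p\le2$ and $O(|y_j|^p+|x_j|^{p-2}y_j^2)$ for $p>2$. Summing, and using H\"older's inequality and $\ln(1+s)\le s$, gives \eqref{smooth}.

The constant $\Gamma$ enters through the identity
\begin{equation}\label{max}
\max_{s\ge0}\,(qs^{p-1}-s^p)=(1-q)\Gamma,\qquad\text{attained at } s_*:=q/p'.
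\end{equation}

\subsection{Gaussian Matrices}

In all probabilistic statements, $A$ has independent $\mathcal N(0,1)$ entries, $p$ and $q$ are fixed, and
\begin{equation}\label{regime}
k\to\infty,\qquad m/k\to\infty,\qquad L:=\ln(n/k)\to\infty .
\end{equation}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. The letters $c,C$ denote positive constants independent of $k,m,n$. The Gaussian width of a set $\mathcal T$ is $\wid(\mathcal T)=\E\sup_{y\in\mathcal T}\langle\xi,y\rangle$, where $\xi$ is standard Gaussian. We use two known results.

\begin{lemma}[Gordon \cite{Gordon}]\label{gordon}
Let $G$ be a standard Gaussian matrix with $d$ rows, let $\mathcal T$ be a set of unit vectors, and let $\tau>0$. With probability at least $1-2e^{-\tau^2/2}$, every $y\in\mathcal T$ satisfies $\bigl|\|Gy\|_2-\sqrt d\bigr|\le\wid(\mathcal T)+\tau+1$.
\end{lemma}

\begin{lemma}[Talagrand \cite{Tal}]\label{talagrand}
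Let $\mathbb P$ be the standard Gaussian measure on a Euclidean space, and let $\mathbb Q\ll\mathbb P$ be a probability measure. There is a coupling of $X\sim\mathbb P$ and $X'\sim\mathbb Q$ with
\[
\E\|X-X'\|_2^2\le2\,\E_{\mathbb Q}\ln\frac{d\mathbb Q}{d\mathbb P}\le2\ln\E_{\mathbb P}\Bigl(\frac{d\mathbb Q}{d\mathbb P}\Bigr)^2 .
\]
\end{lemma}

The last inequality is Jensen's. Taking $\mathcal T$ to be the whole sphere in Lemma~\ref{gordon} gives the usual bounds on extreme singular values.

The normal density satisfies $\varphi(\tau+s)\le e^{-\tau^2/2}\varphi(s)$ for $s,\tau\ge0$, so
\begin{equation}\label{tail}
\E(|\xi_1|-\tau)_+^2\le e^{-\tau^2/2}.
\end{equation}
We split each $|\xi_j|$, $j\notin B$, at the level $\sqrt{2L}$, as in the standard width computation of \cite{CRPW}. This gives, for any index set $B$,
\begin{equation}\label{width}
\wid\{y\in\R^n:\|y\|_2=1,\ \|y_{B^c}\|_1\le\lambda\}\le\sqrt{|B|}+\lambda\sqrt{2L}+\sqrt k .
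\end{equation}

\section{The Landscape of the $\ell_1/\ell_p^q$ Model}\label{sec:landscape}

\subsection{A Criterion for Nonstationarity}

Let $q<1$ and fix $\gamma>\Gamma(p,q)$. The function $\Gamma(p,\cdot)$ increases continuously to $\infty$, so $\gamma=\Gamma(p,\tilde q)$ for some $\tilde q\in(q,1)$. Set
\[
\theta=\sqrt{q/\tilde q}\in(0,1),\qquad \eta=\theta(1-\theta)/4\le1/16 .
\]
We consider two conditions on a vector $h$:
\begin{align}
k^{1-1/p}\|h\|_p&\le\eta\|h\|_1,\tag{N1}\label{N1}\\
\|h_{S^c}\|_p^p&\ge\gamma\|h_S\|_p^p.\tag{N2}\label{N2}
\end{align}
The first is the type of condition used for global minimizers in \cite{XNTW,YH}. The second is a null space property in $\ell_p$, as studied in \cite{CDD}.

\begin{theorem}[Descent Toward the Signal]\label{descent}
Let $h\ne0$ satisfy \eqref{N1} and \eqref{N2}. Put $x=x^*+h$ and $D=1-\|x^*\|_1/\|x\|_1$. Then $0<D<1$ and
\begin{equation}\label{key}
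q\langle g(x),h\rangle\le\theta D .
\end{equation}
If also $h\in\ker A$, then $x$ is not stationary.
\end{theorem}

\begin{proof}
H\"older's inequality gives $\|h_S\|_1\le k^{1-1/p}\|h\|_p$ and $\|x^*\|_1\le k^{1-1/p}\|x^*\|_p$. Hence \eqref{N1} implies
\begin{equation}\label{basic}
\|x\|_1\ge\|x^*\|_1+(1-2\eta)\|h\|_1,\qquad
\frac{\|h\|_p}{\|x^*\|_p}\le\eta\frac{\|h\|_1}{\|x^*\|_1}.
\end{equation}
It follows that $0<D<1$ and
\begin{equation}\label{basic2}
\frac{\|h\|_p}{\|x^*\|_p}\le\frac{4\eta}{3}\cdot\frac{D}{1-D}.
\end{equation}
If $D<\theta$, the right side of \eqref{basic2} is at most $\theta D/3$. Then \eqref{holder} gives $|\langle g(x),h\rangle|\le\|h\|_p/\|x\|_p\le\theta D/2$.

Suppose $D\ge\theta$. We have $x_j=h_j$ off $S$, so \eqref{max}, applied with $\tilde q$, gives
\begin{align*}
\|x\|_p^p\bigl(\tilde q\langle g(x),h\rangle-1\bigr)
&\le\sum_{j\in S}\bigl(\tilde q|x_j|^{p-1}|h_j|-|x_j|^p\bigr)-(1-\tilde q)\|h_{S^c}\|_p^p\\
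&\le(1-\tilde q)\bigl(\gamma\|h_S\|_p^p-\|h_{S^c}\|_p^p\bigr)\le0 .
\end{align*}
Thus $q\langle g(x),h\rangle\le\theta^2\le\theta D$, which proves \eqref{key}.

Finally, every $\sigma\in\partial\|x\|_1$ satisfies $\langle\sigma,h\rangle\ge\|x\|_1-\|x^*\|_1=D\|x\|_1$. The vector in \eqref{stat} therefore has positive inner product with $h$. It cannot lie in $\range(A^\top)$ if $h\in\ker A$.
\end{proof}

\subsection{Supports of Local Minimizers}

The next lemma is the counterpart for \eqref{prob} of the support bound in \cite{TZ}. It is the reason that local minimizers and stationary points have different thresholds.

\begin{lemma}\label{support}
Every local minimizer of \eqref{prob} has at most $m+1$ nonzero entries.
\end{lemma}

\begin{proof}
If $x$ has more, there is $d\ne0$ supported in $\operatorname{supp}(x)$ with $Ad=0$ and $\langle\sign(x),d\rangle=0$. For small $t>0$, both points $x\pm td$ have $\ell_1$ norm $\|x\|_1$. By strict convexity of $\|\cdot\|_p^p$, one of them has a larger $\ell_p$ norm than $x$, and hence a smaller value of $F$.
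\end{proof}

\section{Threshold Analysis}\label{sec:threshold}

\subsection{Main Results}

Define
\[
\Theta=(m/k)^{1-p/2}(2L)^{-p/2}.
\]
For $p<2$ and $q<1$, we have $\Theta=\Gamma$ exactly when $m$ equals $m_*=\Gamma^{2/(2-p)}k(2L)^{p/(2-p)}$. A signal is \emph{flat} if it has exactly $k$ nonzero entries, all of the same magnitude. The regime \eqref{regime} is assumed throughout.

\begin{theorem}[Sharp Threshold]\label{main}
Let $1<p<2$, $0<q<1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\ge(1+\varepsilon)m_*$, then w.h.p.\ every nonzero $k$-sparse $x^*$ is the only local minimizer of its problem \eqref{prob}.
\item[(ii)] If $m\le(1-\varepsilon)m_*$ and $x^*$ is a deterministic flat signal, then w.h.p.\ \eqref{prob} has a local minimizer $\bar x$ with $\langle\bar x,x^*\rangle<0$.
\end{enumerate}
\end{theorem}

Part (ii) is a special case of the following result.

\begin{theorem}[Spurious Local Minimizers]\label{spurious}
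Let $p>1$, $0<q\le1$ and $\ln(m/k)=o(L)$. If $q<1$, assume $\limsup\Theta<\Gamma$. If $p>2$, assume $\ln k=o(L)$. For a deterministic flat signal $x^*$, w.h.p.\ \eqref{prob} has a local minimizer $\bar x$ with $\langle\bar x,x^*\rangle<0$.
\end{theorem}

The condition on $\Theta$ is absent for $q=1$ and automatic for $p\ge2$. In these cases spurious local minimizers persist at $m=\lceil kL^C\rceil$ for every $C>0$, provided $k=n^{o(1)}$ when $p>2$.

\begin{theorem}[Stationary Points]\label{stationary}
Let $1<p<2$, $0<q<1$ and $\bar m=k^{2/p-1}n^{2-2/p}$. There are positive constants $c_0,C_0$, depending only on $p,q$, with the following properties.
\begin{enumerate}
\item[(i)] If $m\ge C_0\bar m$, then w.h.p.\ every nonzero $k$-sparse $x^*$ is the only stationary point of its problem \eqref{prob}.
\item[(ii)] If $m\le c_0\bar m$ and $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then w.h.p.\ some nonzero $k$-sparse $x^*$ has a spurious stationary point.
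\end{enumerate}
\end{theorem}

The scale $\bar m$ also occurs in the theory of $\ell_p$ instance optimality \cite{CDD}.

\subsection{Absence of Spurious Points}

\begin{proof}[Proof of Theorems~\ref{main}(i) and~\ref{stationary}(i)]
Apply Lemma~\ref{gordon} with $\tau=m^{1/4}$, and \eqref{width} with $B=\emptyset$. W.h.p.,
\begin{equation}\label{kashin}
\|h\|_1\ge(1-o(1))\sqrt{m/(2L)}\,\|h\|_2\qquad\text{for all }h\in\ker A .
\end{equation}
Combining this with $\|h\|_p\le\|h\|_1^{2/p-1}\|h\|_2^{2-2/p}$ gives
\begin{equation}\label{N1gauss}
k^{1-1/p}\|h\|_p\le(3kL/m)^{1-1/p}\|h\|_1 .
\end{equation}
In both theorems $kL/m\to0$. Hence \eqref{N1} holds on $\ker A$ for any fixed $\eta$, and $\|h_{S^c}\|_1=(1-o(1))\|h\|_1$ uniformly in $h$ and $S$. In particular $Ax^*\ne0$. Since $F(x)\ge\|x\|_1^{1-q}$, problem \eqref{prob} has a global minimizer. It therefore suffices to exclude points other than $x^*$.

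Let $m\ge(1+\varepsilon)m_*$, and let $h\in\ker A$ have at most $m+1$ nonzero entries off $S$. By H\"older's inequality, \eqref{kashin} and $\|h\|_2\ge k^{1/2-1/p}\|h_S\|_p$,
\[
\|h_{S^c}\|_p\ge(m+1)^{1/p-1}\|h_{S^c}\|_1\ge(1-o(1))\,\Theta^{1/p}\|h_S\|_p .
\]
So \eqref{N2} holds for any fixed $\gamma$ with $\Gamma<\gamma<(1+\varepsilon)^{1-p/2}\Gamma$. Theorem~\ref{descent} and Lemma~\ref{support} now give Theorem~\ref{main}(i).

The unit vectors with $\|y\|_p\le\lambda$ form a set of width at most $\lambda\E\|\xi\|_{p'}\le C\lambda n^{1/p'}$. By Lemma~\ref{gordon}, w.h.p.\ every $h\in\ker A$ satisfies
\[
\|h\|_p\ge c\sqrt m\,n^{-1/p'}\|h\|_2\ge c\sqrt{m/\bar m}\,\|h_S\|_p .
\]
For large $C_0$, this gives \eqref{N2} on all of $\ker A$ with $\gamma=2\Gamma$. Theorem~\ref{stationary}(i) follows from Theorem~\ref{descent}.
\end{proof}

\subsection{Construction of Spurious Local Minimizers}

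We prove Theorem~\ref{spurious} in three stages. We first design a point $z$ that is negatively correlated with $x^*$. We then find a matrix $\tilde A$, very close to $A$, for which $z$ is feasible and stationary. Finally we show that $F$ rises steeply enough around $z$ for a local minimizer to survive the passage from $\tilde A$ to $A$.

By scaling and by symmetry of the columns, we may assume $x^*=\mathbf 1_S$. In this subsection $K\ge1$ denotes a deterministic quantity with $\ln K=o(L)$, which may change from line to line. Thus constants, $L$ and $m/k$ are all bounded by $K$, and so is $m$ when $p>2$.

Let $t_*=s_*/(1-s_*)$, where $s_*=q/p'$. Since $s_*<q$, we have $(1-q)(1+t_*)<1$. Fix $\kappa\in(0,1/4)$ so small that
\begin{equation}\label{kappa}
(1-q)(1+t_*)<(1-2\kappa)(1-\kappa)^{3/2}
\end{equation}
and, if $q<1$, that $(1-\kappa)^{-2p}\limsup\Theta<\gamma_0$ for some fixed $\gamma_0<\Gamma$. Put
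\[
k_1=\lfloor(1-\kappa)k\rfloor,\quad r=\lfloor(1-\kappa)m\rfloor,\quad
W=\frac{\sqrt{mk}}{(1-\kappa)r\sqrt{2L}},\quad \rho=e^{-\kappa L/8}.
\]
Then $W\to0$ and $W\ge1/K$. Also, $K\rho^c\to0$ for every fixed $c>0$.

Split $S=S_1\cup S_0$ with $|S_1|=k_1$. For $t>0$ and a set $B\subset S^c$ of size $r$, define
\[
w=(1+t)W,\qquad z=-t\mathbf 1_{S_1}+w\mathbf 1_B,\qquad h=z-x^*,\qquad u=\sign(z)-q\|z\|_1g(z).
\]
Write $T=S_1\cup B$ and $R=(S\cup B)^c$. The vector $u$ vanishes off $T$ and is constant on each of $S_1$ and $B$. For $z$ to be feasible and stationary with subgradient $\sign(z)$, we need $\langle u,h\rangle=0$. The threshold comes from this scalar equation.

\begin{lemma}\label{profile}
For large $n$ there is $t\in[W,t_*]$, not depending on $B$, such that $\langle u,h\rangle=0$ and $\|z\|_1=(1+o(1))rw$.
\end{lemma}

\begin{proof}
Put $s=t/(1+t)$ and $\gamma_n=rW^p/k_1=(1+o(1))(1-\kappa)^{-2p}\Theta$. The shares of $S_1$ in $\|z\|_p^p$ and $\|z\|_1$ are
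\[
\omega_p=\frac{k_1t^p}{\|z\|_p^p}=\frac{s^p}{\gamma_n+s^p},\qquad
\omega_1=\frac{k_1t}{\|z\|_1}\le\frac{k_1s}{rW}=\Bigl(\frac{k_1}{r}\Bigr)^{1/p'}\frac{s}{\gamma_n^{1/p}}.
\]
We have $\langle u,z\rangle=(1-q)\|z\|_1$ and $\langle u,x^*\rangle=k_1(q\omega_p/\omega_1-1)$. So $\langle u,h\rangle=0$ is equivalent to
\[
\Phi(s):=q\omega_p-(1-q)t-\omega_1=0 .
\]
At $s=W$ we have $t=w$ and $\omega_p=\omega_1=k_1/(k_1+r)=o(1)$. Hence $\Phi(W)=-(1-q)(t+\omega_1)\le0$, and $s=W$ settles the case $q=1$.

Let $q<1$ and $s_1=s_*(\gamma_n/\gamma_0)^{1/p}$. Then $s_1\le s_*$ for large $n$, and $s_1/W\to\infty$. Moreover $\omega_1=o(1)$ uniformly on $[W,s_1]$. Therefore
\[
\Phi(s_1)\ge\frac{qs_*^p}{\gamma_0+s_*^p}-(1-q)t_*-o(1).
\]
By \eqref{max}, $(1-q)(\Gamma+s_*^p)=qs_*^{p-1}(1-s_*)$, that is, $qs_*^p/(\Gamma+s_*^p)=(1-q)t_*$. Since $\gamma_0<\Gamma$, we get $\Phi(s_1)>0$ for large $n$. So $\Phi$ has a zero in $[W,s_1]$. At this zero, $W\le t\le t_*$ and $\|z\|_1=rw/(1-\omega_1)$.
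\end{proof}

Fix this $t$. To choose $B$, we need $r$ columns whose sum is very close to a prescribed vector. Second moment arguments for such sums appear in \cite{GZ}, and the computation below is the one for the negatively spiked Wishart model \cite{PWBM}. Our second moment need not be bounded. Frieze \cite{Frieze} overcame that kind of obstacle by concentration of measure, and we use Lemma~\ref{talagrand} for the same purpose.

\begin{lemma}\label{plant}
On an extension of the probability space, there are a set $B$, a matrix $\tilde A$ and a vector $v$ such that w.h.p.:
\begin{enumerate}
\item[(a)] $\|A-\tilde A\|_F\le4\rho\sqrt m$ and $\tilde Ah=0$;
\item[(b)] $\|v\|_2\le1$, $\langle\tilde a_j,v\rangle=u_j$ for $j\in S\cup B$, and $\sum_{j\in R}\bigl(|\langle\tilde a_j,v\rangle|-(1-\kappa)\bigr)_+^2\le\rho^2m$;
\item[(c)] $\|y\|_1+\sqrt m\|y\|_2\le K\bigl(\|\tilde Ay\|_2+\|y_{T^c}\|_1\bigr)$ for all $y\in\R^n$.
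\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the target and the multiplier.}
Condition on $A_S$, whose singular values are $(1+o(1))\sqrt m$ w.h.p. The vectors
\[
\mu=-\frac{A_Sh_S}{rw},\qquad v=A_S(A_S^\top A_S)^{-1}u_S
\]
do not depend on $B$. Clearly $A_S^\top v=u_S$. Since $\langle u,h\rangle=0$, the number $\langle\mu,v\rangle=-\langle u_S,h_S\rangle/(rw)$ is the value of $u$ on $B$. For the same reason $\langle u,x^*\rangle=(1-q)\|z\|_1$, so $\|u_S\|_2=(1-q)\|z\|_1/\sqrt{k_1}$. Also $\|h_S\|_2\le(1+t)\sqrt k$. By Lemma~\ref{profile} and \eqref{kappa},
\begin{equation}\label{muv}
\|\mu\|_2\le(1-\kappa+o(1))\sqrt{2L},\qquad
\|v\|_2\le\frac{(1+o(1))(1-q)(1+t)}{(1-\kappa)^{3/2}\sqrt{2L}}\le\frac{1-2\kappa}{\sqrt{2L}}.
\end{equation}
Since $(1-\kappa)^2/(1-2\kappa)^2\ge1+2\kappa$, inequality \eqref{tail} gives
\begin{equation}\label{outliers}
\E\sum_{j\notin S}\bigl(|\langle a_j,v\rangle|-(1-\kappa)\bigr)_+^2\le ne^{-(1+2\kappa)L}=k\rho^{16}.
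\end{equation}
By Markov's inequality, this sum is at most $\rho^2m$ w.h.p.

\emph{Step 2: candidate columns.}
Let $H\subset\range(A_S)$ be a two-dimensional subspace containing $\mu$ and $v$. Call $j\notin S$ a \emph{candidate} if $\|P_Ha_j-\mu\|_2\le\rho$. These events are independent. By \eqref{muv} and $\kappa<1/4$, each has probability at least
\[
\tfrac12\rho^2e^{-(\|\mu\|_2+\rho)^2/2}\ge e^{-(1-3\kappa/2+o(1))L}.
\]
The expected number of candidates is thus at least $ke^{(3\kappa/2-o(1))L}$. Put $M=\lceil e^{\kappa L}\rceil\ge\rho^{-8}$. Since $r\le Kk$, w.h.p.\ there are at least $rM$ candidates. Condition also on all $P_Ha_j$, and arrange $rM$ candidates in $r$ groups of size $M$.

\emph{Step 3: coupling.}
In an orthonormal basis of $H^\perp$, the matrix $\Xi=(P_{H^\perp}a_j)_{j\notin S}$ has $m-2$ rows. Its conditional law $\mathbb P$ is standard Gaussian. Let $B$ consist of one uniformly random index from each group, chosen independently. Let $\mathbb Q_B$ be the law under which the rows are independent centered Gaussian vectors with covariance
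\[
\Sigma_B=I-\beta\,\mathbf 1_B\mathbf 1_B^\top/r,\qquad\beta=1-\rho^2,
\]
and let $\mathbb Q$ be the average of $\mathbb Q_B$ over $B$. If $B'$ is an independent copy of $B$, then $J=|B\cap B'|$ is binomial with parameters $r$ and $1/M$. Gaussian integration gives
\[
\E_{\mathbb P}\,\frac{d\mathbb Q_B}{d\mathbb P}\frac{d\mathbb Q_{B'}}{d\mathbb P}
=\det(\Sigma_B+\Sigma_{B'}-\Sigma_B\Sigma_{B'})^{-\frac{m-2}2}
=\Bigl(1-\frac{\beta^2J^2}{r^2}\Bigr)^{-\frac{m-2}2}\le\rho^{-2J}.
\]
The last step uses $1-\beta^2J^2/r^2\ge1-\beta J/r\ge(1-\beta)^{J/r}$ and $m-2\le2r$. Averaging over $B$ and $B'$,
\[
\ln\E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le r\ln(1+\rho^{-2}/M)\le r\rho^6 .
\]
By Lemma~\ref{talagrand} and Markov's inequality, we can couple $\Xi$ with $\Xi'=(\xi'_j)\sim\mathbb Q$ so that $\|\Xi-\Xi'\|_F\le\rho\sqrt m$ w.h.p. Draw $B$ from its conditional law given $\Xi'$. Then $\Xi'$ has law $\mathbb Q_B$ given $B$.

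Let $\bar\xi=r^{-1}\sum_{j\in B}\xi_j'$, and define
\[
\tilde a_j=a_j\ \ (j\in S),\qquad \tilde a_j=\mu+\xi'_j-\bar\xi\ \ (j\in B),\qquad \tilde a_j=P_Ha_j+\xi'_j\ \ (j\in R).
\]
The vector $\sqrt r\,\bar\xi$ is Gaussian with covariance $\rho^2I$ on $H^\perp$, so its norm is at most $2\rho\sqrt m$ w.h.p. Hence $\|A-\tilde A\|_F\le\rho\sqrt m+\rho\sqrt r+2\rho\sqrt m$. Also $\tilde Ah=A_Sh_S+rw\mu=0$. This proves (a). Since $v\in H$, Step 1 proves (b).

\emph{Step 4: proof of (c).}
Let $E=\range(A_S)^\perp\subset H^\perp$ and $Y=\{y:y_S=0,\ \sum_{j\in B}y_j=0\}$. The covariance $\Sigma_B$ acts as the identity on $Y$. So, given $B$, the map $P_E\tilde A:Y\to E$ is standard Gaussian, with $\dim E=m-k$. By \eqref{width}, the unit vectors $y\in Y$ with $\|y_R\|_1\le\frac\kappa4\sqrt{m/(2L)}$ form a set of width at most $(1-\kappa/4)\sqrt m+\sqrt k$. By Lemma~\ref{gordon}, w.h.p.\ $\|P_E\tilde Ay\|_2\ge\kappa\sqrt m/5$ on this set. All other unit vectors of $Y$ have $\|y_R\|_1\ge\sqrt m/K$. Therefore
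\begin{equation}\label{lowerY}
\sqrt m\|y\|_2\le K\bigl(\|P_E\tilde Ay\|_2+\|y_R\|_1\bigr)\qquad(y\in Y).
\end{equation}
Lemma~\ref{gordon} and \eqref{width} also show that w.h.p.\ $\|Ay\|_2\le K\sqrt m\|y\|_2$ for all $m$-sparse $y$. Cut an arbitrary $y$ into blocks of $m$ entries in order of decreasing magnitude. The $\ell_2$ norms of the blocks sum to at most $\|y\|_2+\|y\|_1/\sqrt m$. Together with (a), this gives
\begin{equation}\label{upper}
\|\tilde Ay\|_2\le K\bigl(\sqrt m\|y\|_2+\|y\|_1\bigr)\qquad(y\in\R^n).
\end{equation}

Now let $y\in\R^n$ and $\Delta=\|\tilde Ay\|_2+\|y_{T^c}\|_1$. Write $y=\lambda h+y'+y''$, where $y'\in Y$ and $y''$ is supported in $S$. Then $y'_R=y_R$ and $P_E\tilde Ay'=P_E\tilde Ay$, so \eqref{lowerY} gives $\sqrt m\|y'\|_2\le K\Delta$. Since $\|y'\|_1\le\sqrt m\|y'\|_2+\Delta$, inequality \eqref{upper} gives $\|\tilde Ay'\|_2\le K\Delta$. From $A_Sy''_S=\tilde Ay-\tilde Ay'$ we obtain $\sqrt m\|y''\|_2\le K\Delta$.

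On $S_0\subset T^c$ we have $y_j=-\lambda+y''_j$. Hence $\kappa k|\lambda|\le\Delta+\sqrt k\|y''\|_2\le K\Delta$. As $\|h\|_2\le C\sqrt m$ and $m/k\le K$, this yields $\sqrt m\|\lambda h\|_2\le K\Delta$. Adding the three bounds gives $\sqrt m\|y\|_2\le K\Delta$. Finally $|T|\le m$, so $\|y\|_1\le\sqrt m\|y\|_2+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spurious}]
Work on the event of Lemma~\ref{plant}. Put $\delta=\sqrt\rho$ and
\[
N(y)=\|y\|_1/m+\|y\|_2/\sqrt m .
\]
The nonzero entries of $z$ have magnitudes in $[1/K,C]$. Hence $m/K\le\|z\|_1\le Cm$ and $\|z\|_p\ge m^{1/p}/K$. For $p\le2$, interpolation gives $\|y\|_p\le m^{1/p}N(y)$. For $p>2$, we have $\|y\|_p\le\|y\|_2\le KN(y)$. In both cases
\begin{equation}\label{relative}
\|y\|_1/\|z\|_1+\|y\|_p/\|z\|_p\le KN(y).
\end{equation}

Suppose $z+y\in\Omega$ and $N(y)=\delta$. We have $\|z+y\|_1-\|z\|_1\ge\langle\sign(z),y\rangle+\|y_{T^c}\|_1$. Combining this with $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, \eqref{smooth} and \eqref{relative}, we get
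\begin{equation}\label{expand}
f(z+y)-f(z)\ge\frac{\langle u,y\rangle+\|y_{T^c}\|_1}{\|z\|_1}-K\delta^\nu .
\end{equation}
Feasibility means $A(h+y)=0$. By (a), $\|\tilde Ay\|_2=\|(\tilde A-A)(h+y)\|_2\le C\rho m$. By (b),
\[
\langle u,y\rangle=\langle v,\tilde Ay\rangle-\sum_{j\in R}\langle\tilde a_j,v\rangle y_j\ge-(1-\kappa)\|y_{T^c}\|_1-C\rho m .
\]
By (c), $\|y_{T^c}\|_1\ge m\delta/K-C\rho m$. Substituting in \eqref{expand},
\begin{equation}\label{wall}
f(z+y)-f(z)\ge\delta/K-K\delta^2-K\delta^\nu .
\end{equation}

Next we find a feasible point much closer to $z$. W.h.p.\ the first $2m$ columns of $A$ form a matrix whose $m$ singular values are all at least $\sqrt m/3$. Since $\|Ah\|_2\le C\rho m$, there is $y^0$ supported on those columns with $Ay^0=-Ah$ and $\|y^0\|_2\le C\rho\sqrt m$. Thus $z+y^0\in\Omega$ and $N(y^0)\le C\delta^2$. By \eqref{relative}, $f(z+y^0)-f(z)\le K\delta^2$.

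Since $\nu>1$ and $\delta=e^{-\kappa L/16}$, this is smaller than the right side of \eqref{wall} for large $n$. So a minimizer $\bar x$ of $f$ on the compact set $\{x\in\Omega:N(x-z)\le\delta\}$ satisfies $N(\bar x-z)<\delta$. It is therefore a local minimizer of \eqref{prob}. Finally,
\[
\langle\bar x,x^*\rangle\le-k_1t+\|\bar x-z\|_1\le-m/K+m\delta<0 .\qedhere
\]
\end{proof}

\subsection{Construction of Spurious Stationary Points}

The points constructed here have order $n$ nonzero entries. We control them with the leave-one-out technique of \cite{EBBLY}.

\begin{proof}[Proof of Theorem~\ref{stationary}(ii)]
Here $\Lambda$ denotes a fixed power of $\ln n$, which may change from line to line. The assumptions give $k,m\le n^{1-c}$.

\emph{Step 1: reduction.}
Let $u=A^\top v$ and $\sigma\in\{0,\pm1\}^n\setminus\{0\}$. Suppose that $|u_j|\le1$ where $\sigma_j=0$, and that $d_j:=1-\sigma_ju_j>0$ for all $j$. Put $x_j=\sigma_jd_j^{p'-1}$, so that $u_j=\sign(x_j)(1-|x_j|^{p-1})$ on the support of $x$. With $\chi(d)=d^{p'-1}(d-q)$, define
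\[
\Psi:=\|x\|_p^p-q\|x\|_1=\sum_{\sigma_j\ne0}\chi(d_j).
\]
If $\Psi=0$, then $x$ satisfies \eqref{stat}. In that case $Ax\ne0$, because $\langle v,Ax\rangle=(1-q)\|x\|_1>0$.

Fix $S$, and put $b_0=A\mathbf 1_S$ and $e=b_0/\|b_0\|_2$. If moreover $A_{S^c}x_{S^c}=\beta b_0$ for some $\beta\in\R$, let $x^*$ equal $x_j+\beta$ on $S$ and zero elsewhere. Then $Ax^*=Ax$. It therefore suffices to arrange $\Psi=0$, $A_{S^c}x_{S^c}\in\R e$ and $x_{S^c}\neq0$.

\emph{Step 2: the signs.}
Let $\kappa=q/(4p)$, and let $\tau>0$ be a small constant. For $j\notin S$, put $\zeta_j=\tau\langle a_j,e\rangle$ and $\xi_j=P_{e^\perp}a_j$. Given $b_0$, these are independent Gaussian variables. For $\ell\in[1-3\kappa,1-2\kappa]$, set
\[
\sigma_j=-\sign(\zeta_j)\ \text{ if }|\zeta_j|>1-\kappa,\qquad
\sigma_j=1\ \text{ if }1-3\kappa\le\zeta_j\le\ell,\qquad \sigma_j=0\ \text{ otherwise}.
\]
For $\lambda\in I=[1-\kappa/2,1+\kappa/2]$, let $\psi(\lambda)=\E\bigl[|\sigma_j|\,\chi(1-\lambda\sigma_j\zeta_j)\bigr]$.

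In the first case above, the argument of $\chi$ exceeds $1$ and increases with $\lambda$. There $\chi$ is positive and increasing. In the second case, the argument lies in $[3\kappa/2,7\kappa/2]\subset(0,q/p)$ and decreases with $\lambda$. There $\chi$ is negative and decreasing. So $\psi$ is strictly increasing on $I$.

For $\ell=1-3\kappa$ we have $\psi(1)>0$. For $\ell=1-2\kappa$ and small $\tau$ we have $\psi(1)<0$, because the Gaussian tail beyond $1-\kappa$ is negligible compared with the mass of $[1-3\kappa,1-2\kappa]$. Fix such a $\tau$, and then choose $\ell$ with $\psi(1)=0$. Now $\psi$ has opposite signs at the endpoints of $I$.

\emph{Step 3: the multiplier.}
Let $J=\{j\notin S:\sigma_j\ne0\}$. W.h.p.\ $|J|\ge cn$, $\max_j|\zeta_j|\le C\sqrt{\ln n}$ and $\|b_0\|_2\le2\sqrt{mk}$. Condition on $b_0$ and the $\zeta_j$. Let $\phi$ be a $C^1$ function such that $\phi'(d)=d^{p'-1}$ on $[\kappa,\ln n]$ and $\phi'$ has slope $1$ elsewhere. All slopes of $\phi'$ lie in $[c,\Lambda]$. Let $y(\lambda)$ minimize
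\[
G_\lambda(y)=\sum_{j\in J}\phi\bigl(1-\sigma_j(\lambda\zeta_j+\langle\xi_j,y\rangle)\bigr)\qquad\text{over }y\in e^\perp,
\]
and put $v(\lambda)=\lambda\tau e+y(\lambda)$ and $u=A^\top v(\lambda)$. We claim that w.h.p., for all $\lambda\in I$,
\begin{equation}\label{loo}
\max_{j\notin S}|u_j-\lambda\zeta_j|\le\Lambda\sqrt{m/n},\qquad \max_{j\in S}|u_j|\le C\sqrt{m/k}+\Lambda .
\end{equation}

Each Gaussian estimate used for this claim fails with probability $O(n^{-10})$, if $\Lambda$ is a large enough power. All columns have norm at most $\Lambda\sqrt m$. By the bound on the smallest singular value, $G_\lambda$ is $cn$-strongly convex for every $\lambda$, and remains so when any one term is deleted.

Fix $\lambda$. Let $y^{(j)}$ be the minimizer with term $j$ deleted, and put $y^{(j)}=y(\lambda)$ if $j\notin J$. The gradient at $0$ of each of these objectives is a centered Gaussian vector with covariance at most $\Lambda nI$. Its norm is thus at most $\Lambda\sqrt{mn}$. Hence $y(\lambda)$ and all $y^{(j)}$ have norm at most $\Lambda\sqrt{m/n}$.

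For $j\notin S$, the vector $y^{(j)}$ is independent of $\xi_j$, so $|\langle\xi_j,y^{(j)}\rangle|\le\Lambda\sqrt{m/n}$. Only term $j$ contributes to $\nabla G_\lambda(y^{(j)})$, so this gradient has norm at most $\Lambda\sqrt m$. Strong convexity gives $\|y(\lambda)-y^{(j)}\|_2\le\Lambda\sqrt m/n$, and the first bound in \eqref{loo} follows. For $j\in S$, the vector $a_j-b_0/k$ is centered Gaussian with covariance at most $I$, and is independent of $v(\lambda)$. Since $\|v(\lambda)\|_2\le C$, the second bound follows.

Finally, $\nabla G_\lambda$ is $\Lambda n\sqrt m$-Lipschitz in $\lambda$, so $y(\lambda)$ is $\Lambda\sqrt m$-Lipschitz. A union bound over $j$ and a grid of mesh $n^{-2}$ proves \eqref{loo} on all of $I$.

\emph{Step 4: solving $\Psi=0$.}
By \eqref{loo}, $|u_j|<1$ for $j\notin S\cup J$, and $d_j\in[\kappa,\ln n]$ for $j\in J$. The optimality condition for $y(\lambda)$ therefore reads $\sum_{j\in J}x_j\xi_j=0$. This says $A_{S^c}x_{S^c}\in\R e$, and $x_{S^c}\ne0$ because $J\neq\emptyset$.

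For $j\in S$, choose $\sigma_j=\pm1$ so that $d_j=1+|u_j|$. Then $\Psi$ is continuous in $\lambda$. Since $k(m/k)^{p'/2}=n(m/\bar m)^{p'/2}$, the law of large numbers and \eqref{loo} give, w.h.p.\ at both endpoints of $I$,
\[
|\Psi/n-\psi(\lambda)|\le C(m/\bar m)^{p'/2}+o(1).
\]
Here $C$ and $\psi$ depend only on $p,q$. For small $c_0$, $\Psi$ changes sign on $I$ and so has a zero.
\end{proof}

\subsection{Comparison of the Scales}

Let $p<2$ and $q<1$. By \eqref{N1gauss}, $m\ge CkL$ measurements give \eqref{N1} on $\ker A$ with $\eta=1/4$. Then \eqref{basic} shows that $x^*$ is the unique global minimizer, by the argument of \cite{XNTW,YH}. Global recovery, absence of spurious local minimizers and absence of spurious stationary points thus occur on three different scales. For the pair $(p,q)=(1.5,0.8)$ used in the experiments of \cite{ZHW}, they are
\[
O\bigl(k\ln(n/k)\bigr),\qquad m_*\approx28.8\,k\ln^3(n/k),\qquad\text{and order }k^{1/3}n^{2/3}.
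\]

The subtractive model behaves differently. Suppose $0<\alpha\le k^{1-1/p}$ and \eqref{N1} holds on $\ker A$ with $\eta=1/4$. At any feasible $x=x^*+h\ne x^*$, every $\sigma\in\partial\|x\|_1$ satisfies $\langle\sigma,h\rangle\ge\|h\|_1/2>\alpha\|h\|_p$. So $\ell_1-\alpha\ell_p$ has no spurious stationary point once $m\ge CkL$. This is consistent with the equivalence in \cite{ZHW}, where $\alpha$ depends on the point: the spurious points of \eqref{prob} correspond to larger values of $\alpha$.

\section{An MM Algorithm for the Log Objective}\label{sec:alg}

The proximal MM method of \cite{ZHW} is analyzed under the assumption that $\ln\|x\|_p$ has a Lipschitz gradient. For $p<2$ this fails near points with a zero entry, so we use a different majorant. By \eqref{holder} and $\ln s\le s-1$,
\begin{equation}\label{major}
f(y)-f(x)\le Q(y;x):=\frac{\|y\|_1}{\|x\|_1}-1-q\ln\langle g(x),y\rangle ,
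\end{equation}
where $Q=+\infty$ if $\langle g(x),y\rangle\le0$. The function $Q(\cdot\,;x)$ is convex, lower semicontinuous and coercive, and $Q(x;x)=0$. It therefore has a minimizer $\hat y$ on $\Omega$.

A minimizer with at most $m+1$ nonzero entries always exists. To find one, take a basic optimal solution of the linear program that minimizes $\|y\|_1$ subject to $Ay=b$ and $\langle g(x),y\rangle=\langle g(x),\hat y\rangle$.

\begin{algorithm}[H]
\caption{MM with Basic Iterates}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $x^0\in\Omega$.
\FOR{$i=0,1,2,\dots$}
\STATE Stop if $\|x^i\|_0\le m+1$ and $x^i$ minimizes $Q(\cdot\,;x^i)$ on $\Omega$.
\STATE Otherwise let $x^{i+1}$ be a minimizer of $Q(\cdot\,;x^i)$ on $\Omega$ with $\|x^{i+1}\|_0\le m+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

The number $m_*$ is also the threshold for Algorithm~\ref{alg} to succeed from every starting point.

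\begin{theorem}[Finite Global Convergence]\label{conv}
Let $1<p<2$, $0<q<1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\ge(1+\varepsilon)m_*$, then w.h.p., for every nonzero $k$-sparse $x^*$ and every $x^0\in\Omega$, Algorithm~\ref{alg} stops at $x^*$ after at most $2+C\ln(F(x^0)/F(x^*))$ updates. Here $C$ depends only on $p,q,\varepsilon$.
\item[(ii)] If $m\le(1-\varepsilon)m_*$ and $x^*$ is a deterministic flat signal, then w.h.p.\ there is a starting point from which the algorithm stops at a point other than $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Work on the event in the proof of Theorem~\ref{main}(i), with the corresponding $\theta$ and $\eta$. Let $x=x^*+h$ be an iterate with index $i\ge1$, and let $D=1-\|x^*\|_1/\|x\|_1$. If $h\neq0$, then Theorem~\ref{descent} applies.

Suppose $D>1/2$. Put $\tau=q(1-\theta)/2$ and $y=x-\tau h$. Convexity gives $\|y\|_1/\|x\|_1\le1-\tau D$, and \eqref{key} gives $\langle g(x),y\rangle\ge1-\tau\theta D/q$. Using $-\ln(1-s)\le s+s^2$ on $[0,1/2]$, we get
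\[
Q(y;x)\le-\tau(1-\theta)D+\tau^2D/q\le-q(1-\theta)^2/8 .
\]
By \eqref{major}, the algorithm makes an update that lowers $f$ by at least $q(1-\theta)^2/8$.

Suppose $D\le1/2$. Then $\|x\|_1\le2\|x^*\|_1$, and \eqref{basic2} gives $\|h\|_p\le\|x^*\|_p/12$. By \eqref{holder},
\[
\langle g(x),x^*\rangle\ge\frac{\|x\|_p-\|h\|_p}{\|x\|_p}\ge\frac{5\|x^*\|_p}{6\|x\|_p}.
\]
For nonzero $d\in\ker A$, concavity of $\ln$ and \eqref{basic}, applied to $d$, give
\[
Q(x^*+d;x)-Q(x^*;x)\ge\frac{(1-2\eta)\|d\|_1}{2\|x^*\|_1}-\frac{6\|d\|_p}{5\|x^*\|_p}
\ge\Bigl(\frac12-\frac{11\eta}5\Bigr)\frac{\|d\|_1}{\|x^*\|_1}>0 .
\]
So $x^*$ is the unique minimizer of the subproblem. The algorithm moves to $x^*$, if it is not already there, and then stops.

The values $f(x^i)$ never increase and are at least $f(x^*)$. The claim follows with $C=8/(q(1-\theta)^2)$.

(ii) Start at the point $\bar x$ of Theorem~\ref{main}(ii). It has at most $m+1$ nonzero entries by Lemma~\ref{support}. Condition \eqref{stat} at $\bar x$ is the optimality condition for the convex function $Q(\cdot\,;\bar x)$ on $\Omega$. Hence the algorithm stops at $\bar x$.
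\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the number of Gaussian measurements at which the $\ell_1/\ell_p^q$ model with $p<2$ and $q<1$ loses its spurious local minimizers. The exponent $p$ sets the power of the logarithm. The exponent $q$ affects only the constant, which diverges as $q\to1$. Giving up scale invariance therefore changes the landscape qualitatively. Above the threshold, an MM method recovers the signal exactly from any feasible start.

The results are asymptotic and concern noiseless data. They do not predict success rates at the small sizes tested in \cite{ZHW}, and they do not show that descent from the $\ell_1$ solution fails below $m_*$. The threshold for an individual signal with unequal magnitudes remains open, as does the sharp constant in Theorem~\ref{stationary}.

\begin{thebibliography}{99}\small

\bibitem{CT} E.~J. Cand\`es and T.~Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform. Theory, 51 (2005), pp.~4203--4215.

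\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, \emph{The convex geometry of linear inverse problems}, Found. Comput. Math., 12 (2012), pp.~805--849.

\bibitem{CG} L.~Chen and Y.~Gu, \emph{The convergence guarantees of a non-convex approach for sparse recovery}, IEEE Trans. Signal Process., 62 (2014); arXiv:1211.7089.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc., 22 (2009), pp.~211--231.

\bibitem{EBBLY} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu, \emph{On robust regression with high-dimensional predictors}, Proc. Natl. Acad. Sci. USA, 110 (2013), pp.~14557--14562.

\bibitem{Frieze} A.~M. Frieze, \emph{On the independence number of random graphs}, Discrete Math., 81 (1990), pp.~171--175.

\bibitem{GZ} D.~Gamarnik and I.~Zadik, \emph{High-dimensional regression with binary coefficients. Estimating squared error and a phase transition}, arXiv:1701.04455, 2017.

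\bibitem{Gordon} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp.~84--106.

\bibitem{HCGN} L.~Huo, W.~Chen, H.~Ge, and M.~K. Ng, \emph{$L_1-\beta L_q$ minimization for signal and image recovery}, SIAM J. Imaging Sci., 16 (2023), pp.~1886--1928.

\bibitem{LW} P.-L. Loh and M.~J. Wainwright, \emph{Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima}, J. Mach. Learn. Res., 16 (2015), pp.~559--616.

\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra, \emph{Optimality and sub-optimality of PCA I: spiked random matrix models}, Ann. Statist., 46 (2018), pp.~2416--2451.

\bibitem{RWDL} Y.~Rahimi, C.~Wang, H.~Dong, and Y.~Lou, \emph{A scale-invariant approach for sparse signal recovery}, SIAM J. Sci. Comput., 41 (2019), pp.~A3649--A3672.

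\bibitem{Tal} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996), pp.~587--600.

\bibitem{TZ} M.~Tao and X.-P. Zhang, \emph{Unified analysis on $L_1$ over $L_2$ minimization for signal recovery}, arXiv:2108.01269, 2021.

\bibitem{XSG} Y.~Xie, X.~Su, and H.~Ge, \emph{RIP analysis for $\ell_1/\ell_p$ $(p>1)$ minimization method}, IEEE Signal Process. Lett., 30 (2023), pp.~997--1001.

\bibitem{XNTW} Y.~Xu, A.~Narayan, H.~Tran, and C.~G. Webster, \emph{Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing}, Appl. Comput. Harmon. Anal., 55 (2021), pp.~486--511.

\bibitem{YH} L.~Yu and N.-J. Huang, \emph{Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm}, arXiv:2605.25397, 2026.

\bibitem{ZHW} Y.~Zhao, Y.~Hu, and H.~Wang, \emph{A unified fractional regularization framework for sparse recovery}, arXiv:2604.23184, 2026.

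\end{thebibliography}
\end{document}
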